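# On rescheduling parallel machines after breakdowns: a polylogarithmic approximation with no extra machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A schedule has been planned on $m$ identical machines when some of them break down, each until a known time. The $n$ remaining jobs must be rescheduled without preemption so that no completion time moves far. We give a randomized algorithm that minimizes the maximum time deviation within a factor $(\log n)^{O(1)}$, in expected polynomial time with $m$ part of the input. It uses no extra machine and no extra speed, and the original schedule and the processing times are arbitrary. The outages must begin at the moment of rescheduling, and the exponent is large. If deviation $k$ is achievable, then for every fixed $\epsilon>0$ we also obtain deviation $k(\log n)^{O(1)}$ together with a total weighted completion time within $1+\epsilon$ of the best possible with deviation $k$. The same method gives a polylogarithmic approximation for the maximum waiting time on identical machines.

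## 1 Introduction

A published schedule is a set of promises. When a machine fails, the planner must move its jobs elsewhere, and every job that is moved may delay a long chain of others. The first question is therefore how closely the promised times can still be kept.

On a single machine with a single outage this question is easy, and the literature has concentrated on adding a cost objective. On parallel machines it is the main difficulty. The best achievable deviation can be far smaller than every processing time, so an error of one job length is unacceptable. Small errors also add up along each machine. Granting the algorithm a spare machine would remove the problem altogether when one machine has failed. We show that the deviation can nevertheless be approximated using only the machines that are actually available.

### 1.1 Problem description and definitions

There are $n\ge2$ non-preemptive jobs $J_1,\dots,J_n$, with positive processing times $p_j$ and positive weights $w_j$. An original schedule $\pi^*$ promises to complete $J_j$ at time $C_j(\pi^*)$. We assume nothing about these promised times, so the processing times may have changed since the plan was made.

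The disruption occurs at time zero. Machine $i$ is unavailable until its *ready time* $R_i\ge0$, because it is under repair or is finishing a job. Any number of machines may be affected, and a machine that never returns is deleted. All data and starting times are integers.

For a new schedule $\sigma$, write $S_j(\sigma)$ and $C_j(\sigma)$ for the starting and completion times. Its *maximum time deviation* is
$$\Delta_{\max}(\sigma)=\max_j|C_j(\sigma)-C_j(\pi^*)|.$$
We consider minimizing $\Delta_{\max}$, and minimizing $\sum_j w_jC_j$ subject to $\Delta_{\max}\le k$.

In the closely related *waiting time problem*, each job has a release date $r_j$. We require $S_j\ge r_j$ and minimize $\max_j(S_j-r_j)$. The constraint $\Delta_{\max}\le k$ says exactly that all waiting times are at most $2k$ for the release dates
$$r_j=C_j(\pi^*)-p_j-k.\tag{1}$$

### 1.2 Related research

Hall and Potts [10] studied single machine rescheduling with bounded deviation after the arrival of new orders. Liu and Ro [13] considered machine unavailability, with the makespan and the maximum lateness as objectives. Luo, Luo, Goebel and Lin [14] treated the total weighted completion time. For one machine, one unavailable interval and an optimal original schedule, they gave a pseudo-polynomial exact algorithm and an FPTAS.

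Yin, Cheng and Wang [17] considered identical parallel machines and the total completion time. They proved strong NP-hardness when $m$ is part of the input. For fixed $m$ they gave pseudo-polynomial algorithms and, with one disruption, a two-dimensional FPTAS.

Cieliebak *et al.* [7] studied release dates and deadlines with bounded *slack*, which is the window length minus the processing time. They showed that feasibility is strongly NP-hard already for slack $2$. Van Bevern, Niedermeier and Suchý [5] gave an algorithm that is exponential only in $m$ and the slack. Approximation algorithms for general windows use additional machines [6] or additional speed [11]. For the maximum *flow* time, first-in first-out has ratio $3-2/m$ [4], and Bansal, Rohwedder and Svensson [3] applied discrepancy theory to unrelated machines. Both results can afford errors as large as a processing time, which we cannot.

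The work of Luo *et al.* [14] is our starting point, and [5, 7, 17] are the closest in scheduling environment. We know of no earlier polylogarithmic guarantee for either of our min-max objectives on exactly $m$ unit-speed machines, when $m$ is part of the input.

### 1.3 Our contributions and organization

We approximate the minimum $\Delta_{\max}$, and the minimum maximum waiting time, within a factor $O(\log^{631}n)$ in expected polynomial time (Theorem 10 and Corollary 11). The exponent has not been optimized. Theorem 13 adds a $(1+\epsilon)$ guarantee on the total weighted completion time, while exceeding the bound $k$ by a factor of the same order for fixed $\epsilon$.

Section 2 turns a linear programming solution into a network in which machines may exchange roles, and cuts the network into blocks of polylogarithmic width. Section 3 chooses target times for the machines between blocks, so that the low-degree moments of the targets nearly match across each block. Section 4 adds Gaussian noise to the initial machine times and makes the exchanges so that the times remain Gaussian around the targets. Since the noise keeps the same distribution, it does not accumulate.

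Several ideas come from elsewhere. Lemma 3 is the usual greedy balancing argument for the carpool problem [1, 8]. The use of discrete choices to preserve a Gaussian distribution is inspired by Liu, Sah and Sawhney [12], and the subgaussian induction in Section 3 is in the spirit of [2]. The comparison of Gaussian mixtures through their moments is standard; see [16]. Lemma 12 adapts the method of Skutella and Woeginger [15]. We prove the versions that we need.

## 2 Preliminaries

### 2.1 Problem setting

Until Section 4.2 we study the waiting time problem with a given integer bound $k\ge1$. We assume $m\le n$, by keeping the machines with the earliest ready times. We also assume that $n$ exceeds a suitable absolute constant, since smaller instances can be solved by enumeration. Set
$$\ell=\lceil\log_2n\rceil,\qquad Q=\lceil \ell/\log_2\ell\rceil,\qquad d=\ell^{20},\qquad D=\ell^{61},\qquad L=\ell^{90}.\tag{2}$$
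Thus $Q=o(\ell)$, $\ell^Q\ge n$ and $(2Q+1)!=n^{O(1)}$. Unmarked norms are Euclidean or operator norms, and $\delta_t$ is the unit mass at $t$.

An *assignment* of jobs to machines defines a schedule in which each machine processes its jobs in index order, as early as possible.

**Lemma 1.** *We can construct in polynomial time a normalized instance, in which $r_1\le\dots\le r_n$ and all data are multiples of $1/(5n)$, with the following properties. Zero processing times are allowed in this instance.*

*(a) If the given instance has a schedule with waiting times at most $k$, then the normalized instance has an assignment with waiting times at most $1$.*

*(b) An assignment with waiting times at most $W$ in the normalized instance yields a schedule with waiting times at most $(5W+2)k$ in the given instance.*

*Proof.* Measure time in units of $k$. Call $J_j$ *short* if $p_j\le2$ and *long* otherwise. Put $r'_j=r_j$ for short jobs and $r'_j=r_j+1$ for long jobs, and index the jobs by nondecreasing $r'_j$.

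Consider a schedule with waiting times at most $1$, and let $J_i$ precede $J_j$ on a machine. If $J_i$ is long, then $r'_i\le S_i+1<S_j-1\le r'_j$. If $J_i$ is short and $J_j$ is long, then $r'_i\le S_i<S_j\le r'_j$. So only pairs of short jobs can be out of order.

Every short job $J_j$ runs inside $[r_j,r_j+3]$. This remains true when two adjacent short jobs that are out of order are exchanged within the interval they span. Sort by such exchanges and then delay everything by $1$. Now every $J_j$ starts in $[r'_j,r'_j+4]$.

Round all $r'_j,p_j,R_i$ down to multiples of $1/n$. Under a fixed assignment, a starting time is a maximum of sums of at most $n$ of these numbers. It therefore decreases by an amount in $[0,1]$. Dividing all data by $5$ gives (a) and (b). ∎

We now work with the normalized instance.

### 2.2 A linear program and its network

The variables of the linear program are probability measures $\alpha_j$ on the grid points of $[r_j,r_j+1]$. They describe the starting times. Measures $A_j$ of mass $m$ describe when the machines become free. Put $A_0=\sum_i\delta_{R_i}$, let $A_{j-1}^+$ be the image of $A_{j-1}$ under $t\mapsto\max\{t,r_j\}$, and require
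$$\alpha_j\le A_{j-1}^+,\qquad A_j=A_{j-1}^+-\alpha_j+(\alpha_j\text{ shifted by }p_j).\tag{3}$$
All these measures live on $O(n^2)$ points, so the program has polynomial size. An assignment with waiting times at most $1$ gives a solution. Fix any solution.

We represent it on $m$ *wires*, each carrying a probability measure $\nu_i$, initially $\delta_{R_i}$. For $j=1,\dots,n$ we perform three kinds of operation.

1. **Waits.** Apply $t\mapsto\max\{t,r_j\}$ to each wire.
2. **Gates.** Write $\alpha_j=\sum_i\alpha_{ji}$ with $0\le\alpha_{ji}\le\nu_i$, and fix $i_0$ with $\alpha_{ji_0}\ne0$. Every other wire $i$ with $\alpha_{ji}\neq0$ in turn gives $\alpha_{ji}$ to wire $i_0$. It receives an equal mass from what remains of the original $\nu_{i_0}-\alpha_{ji_0}$. Each such exchange is a gate.
3. **Job.** Wire $i_0$ now carries $\alpha_j$. Shift it by $p_j$.

There are at most $2n^2$ operations. By induction, after step 1 each support either has diameter at most $1$ or lies in $[r_j,r_j+2]$. Consequently every support has diameter at most $2$. At a gate, all the measures involved lie in one interval of length $2$, and the sum of the two measures is preserved.

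A *run* of the network places machine $i$ on wire $i$ and gives it a real *clock*, with an arbitrary initial value. At a gate the two machines may exchange wires. At the operation of $J_j$, the machine on that wire receives $J_j$, and its clock increases by $p_j$. A machine may also *idle* at any moment, increasing its clock by any nonnegative amount. The *error* of the run is the largest distance, over all stages, between a clock and the mean of its wire.

**Lemma 2.** *A run with error at most $K$ gives an assignment with waiting times at most $2K+1$.*

*Proof.* Add $K$ to every clock. Machine $i$ then begins no earlier than $R_i$, and $J_j$ begins in $[r_j,r_j+1+2K]$. This is a feasible schedule in index order. ∎

### 2.3 Structure properties of the blocks

Scan the operations while maintaining a partition of the wires into clusters, initially singletons. A gate between two clusters merges them, and each operation is recorded in the cluster containing its wires. When a cluster reaches at least $d$ wires, its recorded operations form a *closed block*, and its wires become fresh singletons. The clusters remaining at the end are *leftover blocks*.

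Every block has $N<2d$ wires, and a closed block has $N\ge d$. Processing the closed blocks in order of creation, followed by the leftover blocks, respects the order of operations on every wire. We may therefore construct a run block by block.

**Lemma 3.** *Start with the zero vector in $\mathbb R^N$. Suppose that each step changes two coordinates, preserves their sum, and leaves their distance at most the larger of $c$ and their previous distance. Then all coordinates remain at most $c(N-1)/2$ in absolute value.*

*Proof.* We show that any $i$ coordinates sum to at most $u_i=ci(N-i)/2$. Only sets containing exactly one changed coordinate need checking. If the distance does not increase, the new sum is at most an old sum of $i$ coordinates. Otherwise compare with the sets containing neither and both of the changed coordinates. The new sum is at most $(u_{i-1}+u_{i+1})/2+c/2=u_i$. Take $i=1$ and use symmetry. ∎

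A run has *standard idling* if it idles only at waits, each time by the increase in the mean of the wire. The path of a machine through a block is its *track*.

**Lemma 4.** *For each block we can compute a reference run with standard idling and error at most $2N^3$. In this run there are $N-1$ gates that form a spanning tree on the tracks, and at each of them the two clocks are equal.*

*Proof.* First propagate auxiliary values forward. Start at the means, change the values as clocks at waits and jobs, and replace both values by their average at each gate. Their differences from the means satisfy Lemma 3 with $c=2$. They are therefore within $N-1$ of the means, and two values entering a gate differ by at most $2N$.

Now construct a run backward, starting from the final auxiliary values. At each gate, trace the larger clock back to the wire with the larger entering auxiliary value. The differences between clocks and auxiliary values satisfy Lemma 3 with $c=2N$. Hence this run has error at most $N^2$.

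The $N-1$ gates that merged clusters form a spanning tree on the tracks. At each of them the clocks differ by at most $2N^2+2$. We equalize them by adding to each track a constant of absolute value at most $(N-1)(2N^2+2)$. ∎

From now on, tracks are those of the reference run. The *offset* of a time on a track is that time minus the reference clock. By (2), $D$ bounds the absolute offset of every support point, and also the distance between two reference clocks at a gate.

View the measures as moving particles. At a gate, a particle at time $t$ chooses an outgoing wire in proportion to the outgoing masses at $t$. For a closed block, let $\omega$ be the resulting measure of mass $N$ on triples $(x,j,x')$, where $x$ is the entry offset, $j$ the exit track, and $x'$ the exit offset. It is computable in polynomial time. Write $\int_j$ for integration over the part with exit track $j$, which has mass $1$.

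The sum of the means and the sum of the reference clocks change equally at each operation. Hence
$$\int(x'-x)\,d\omega=0,\qquad\text{and we put}\qquad h=\int|x'-x|\,d\omega\le2ND.\tag{4}$$
The next lemma says that if the particles change their offsets, then actual machines can do so too.

**Lemma 5.** *For each closed block we can compute a permutation $\rho_*$ and a vector $v$ with $\sum_i v_i=0$ and*
$$h/(6dD)\le\|v\|_\infty\le2D,$$
*such that each of the following maps from entry offsets to exit offsets is realized by a run:*

*(a) the identity;*

*(b) the transposition along any edge of the spanning tree;*

*(c) the map $\tau_*(y)=\rho_*(y+v)$.*

*During these runs, no machine's offset moves more than $2D$ from its entry value.*

*Proof.* For (a), copy the decisions of the reference run. For (b), reverse its decision at one tree gate.

For (c), take $v=0$ and the identity if $h=0$. Otherwise put $\gamma=\min\{1,h/(3N)\}\ge h/(6dD)$. A *route* starts at an entry of the block and continues arbitrarily at gates. When it changes tracks, it makes a *jump* equal to the old reference clock minus the new one.

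**Case 1.** Some route accumulates a jump sum of absolute value at least $\gamma$. Find the first gate at which this can happen, and such a route, by propagating the largest and smallest sums on each wire. Reverse the reference decisions exactly where this route changes tracks, up to and including that gate. One machine's offset then changes by at least $\gamma$. By the choice of the gate, no offset ever changes by more than $\gamma+D\le2D$. Let $v$ list the final changes. They sum to zero, because exchanges preserve the sum of the clocks.

**Case 2.** No route does so. Then jumps contribute at most $N\gamma\le h/3$ to $h$. At a wait with standard idle time $\iota$, the particles advance by nonnegative amounts with mean $\iota$. This wait therefore contributes at most $2\iota$ to $h$. So the total standard idle time is at least $h/3$, and some track has at least $\gamma$ of it. Omit $\gamma$ idle time there, and add $\gamma$ at the end of another track. ∎

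## 3 A randomized construction of target times

We attach a real *target* to each wire at the beginning and after each closed block. We want the entry and exit offsets of the targets to have the same first $Q$ power sums, up to a correction proportional to $v$.

Let $T_q$ be the Chebyshev polynomials, and put
$$\phi(a)=(T_q(a/L))_{q=1}^Q,\qquad \psi(\theta)=\phi(L\cos\theta)=(\cos q\theta)_{q=1}^Q.$$

### 3.1 Sampling under an exact moment constraint

Let $Q<s\le2Q+1$, and let $\theta^0$ list the *nodes* $\pi(i-\frac12)/s$, $1\le i\le s$, in any order. Since $\sum_i\cos q\theta^0_i=0$ for $0<q<2s$, we have, for $1\le q,q'\le Q$,
$$\sum_i\psi(\theta_i^0)=0,\qquad \sum_i\cos q\theta_i^0\cos q'\theta_i^0=\sum_i\sin q\theta_i^0\sin q'\theta_i^0=\frac s2\,\mathbf 1_{q=q'}.\tag{5}$$

**Lemma 6.** *Let $F(\theta)=\sum_{j=1}^sG_j\psi(\theta_j)$, where $\|G_j-I\|\le\ell^{-4}$. If $\|\theta-\theta^0\|+2\|\zeta\|\le\ell^{-4}$, then we can find $\theta'$ with $F(\theta')=F(\theta)+\zeta$ and $\|\theta'-\theta\|\le2\|\zeta\|$.*

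*Proof.* Let $J$ have entries $-q\sin q\theta^0_j$. By (5), $JJ^{\mathsf T}\succeq I$, so $J$ has a right inverse $J^+$ of norm at most $1$. Within distance $\ell^{-4}$ of $\theta^0$, the Jacobian of $F$ differs from $J$ by at most $2\sqrt s\,Q^{5/2}\ell^{-4}\le\frac12$. Thus
$$u\mapsto u+\zeta-F(\theta+J^+u)+F(\theta)$$
is a $\frac12$-contraction of the ball $\|u\|\le2\|\zeta\|$. Its fixed point gives $\theta'=\theta+J^+u$. ∎

**Lemma 7.** *Suppose $\|G_j-I\|\le\ell^{-7}$ and $\|t_j\|\le\ell^{-7}$ for $1\le j\le s$. In polynomial time we can sample $\theta$, within distance $\ell^{-5}$ of some ordering of the nodes, so that*
$$\mathbb E\,\psi(\theta_j)=t_j\ \text{ for every }j,\qquad \sum_jG_j(\psi(\theta_j)-t_j)=0\ \text{ always}.$$

*Proof.* Index the $s!=n^{O(1)}$ orderings $\theta^{0,\rho}$ by permutations $\rho$. Apply Lemma 6 at each of them with $\zeta=\sum_jG_jt_j-F(\theta^{0,\rho})$. By (5), $\|\zeta\|\le\ell^{-5}/2$. We obtain $\theta^\rho$ within distance $\ell^{-5}$ that satisfies the exact constraint. Put
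$$P^0_\rho=(\psi(\theta_j^{0,\rho}))_j,\qquad P_\rho=(\psi(\theta^\rho_j)-t_j)_j.$$
Then $\|P^0_\rho\|\le\ell$ and $\|P_\rho-P^0_\rho\|\le\ell^{-3}$.

Let $\Pi$ be the orthogonal projection onto $V=\{(\xi_j)_j:\sum_j\xi_j=0\}$. For uniform $\rho$, equation (5) gives
$$\mathbb E P_\rho^0=0,\qquad \mathbb E\,P_\rho^0(P_\rho^0)^{\mathsf T}=\frac{s}{2(s-1)}\Pi.$$
The map $\xi\mapsto\Pi\,\mathbb E[P_\rho\langle P^0_\rho,\xi\rangle]$ on $V$ is therefore within $\ell^{-2}$ of $\frac{s}{2(s-1)}I$, and its inverse has norm at most $3$. Since $\|\mathbb EP_\rho\|\le\ell^{-3}$, some $\xi\in V$ with $\|\xi\|\le3\ell^{-3}$ is mapped to $-\Pi\,\mathbb EP_\rho$.

Choose $\rho$ with probability $(1+\langle P^0_\rho,\xi\rangle)/s!$. These numbers are positive and sum to $1$. The new mean of $P_\rho$ is orthogonal to $V$, so it has the form $(u,\dots,u)$. The exact constraint gives $(\sum_jG_j)u=0$, and hence $u=0$. ∎

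### 3.2 Passing the targets through the blocks

Translation acts linearly on polynomials. So there are matrices $U_x$ and vectors $g_x$ with
$$\phi(a+x)=U_x\phi(a)+g_x,\qquad U_{x+t}=U_tU_x,\qquad g_{x+t}=U_tg_x+g_t.\tag{6}$$
The first row of $U_x$ is that of $I$, and the first entry of $g_x$ is $x/L$. In the basis $T_0,\dots,T_Q$, differentiation has at most $Q^2$ nonzero entries, each at most $2Q$. Its norm is thus at most $2Q^2$, and exponentiating gives
$$\|U_x-I\|,\ \|g_x\|\le4Q^2|x|/L\le\ell^{-26}\qquad\text{for }|x|\le2D.\tag{7}$$

Consider a wire with target $Y$, and let $X$ be distributed according to its measure. Relative to an origin $c$, define its *moment error* and its matrix by
$$z=\phi(Y-c)-\mathbb E\,g_{X-c},\qquad M=\mathbb E\,U_{X-c}U_{X-c}^{\mathsf T}.$$
By (6), replacing $c$ by $c-t$ replaces these by $U_tz$ and $U_tMU_t^{\mathsf T}$. At the entry and exit of a block we use its reference clocks as origins.

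The targets are constructed as follows.

**Step 1.** Give wire $i$ the target $R_i+L\cos\theta$, where $\theta$ is an independent uniform node for $s=Q+1$.

**Step 2.** Take the next closed block. Let $a_i$ be the entry offsets of the targets, and let $Z=\sum_i z_i$ be the sum of their moment errors. Abort if $\|Z\|>\ell^{12}$. Otherwise put
$$\bar M=\sum_iM_i=\int U_xU_x^{\mathsf T}d\omega,\qquad H_j=\int_jU_{x'}U_x^{\mathsf T}d\omega,$$
$$G_j=\int_jU_{x-x'}\,d\omega,\qquad t_j=\int_jg_{x'}\,d\omega+H_j\bar M^{-1}Z.$$
By (7), $\frac d2I\preceq\bar M\preceq4dI$. Also $\|G_j-I\|\le\ell^{-7}$ and $\|t_j\|\le\ell^{-7}$.

**Step 3.** Split the exit tracks into batches with sizes between $Q+1$ and $2Q+1$. Apply Lemma 7 independently to each batch, and give track $j$ the target with exit offset $b_j=L\cos\theta_j$. Return to Step 2.

Writing $\eta_j=\phi(b_j)-t_j$, the new moment errors are
$$z'_j=H_j\bar M^{-1}Z+\eta_j,\qquad\text{with}\quad\sum_jG_j\eta_j=0.\tag{8}$$
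Conditioned on the past, each $\eta_j$ has mean zero.

**Lemma 8.** *The construction aborts with probability $o(1)$. If it does not abort, then for each closed block we can find $b'\in\mathbb R^N$ such that*

*(a) $\sum_i a_i^q=\sum_i(b_i')^q$ for $1\le q\le Q$;*

*(b) $\sum_i b'_i=\sum_i b_i$ and $\|b-b'\|\le L\|v\|_\infty$;*

*(c) all entries of $a,b,b'$ are at most $2L$ in absolute value.*

*Proof.* Let $\mathcal G$ be the event that no abort has occurred so far. We claim that at every stage, for all fixed vectors $\lambda_1,\dots,\lambda_m\in\mathbb R^Q$,
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\exp\sum_i\langle\lambda_i,z_i\rangle\Big]\le\exp\Big(2\ell^2\sum_i\lambda_i^{\mathsf T}M_i\lambda_i\Big).\tag{9}$$
This statement does not depend on the choice of origins. We use Hoeffding's bound [9]: if $\mathbb EX=0$ and $|X|\le c$, then $\mathbb Ee^X\le e^{c^2/2}$. Initially take the origins $R_i$. Then $M_i=I$, and the $z_i$ are independent, centered and of norm at most $\sqrt Q$. So (9) holds.

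For the inductive step, fix vectors $\lambda_j$ on the exit tracks of the block, and put $\bar\lambda=\bar M^{-1}\sum_jH_j^{\mathsf T}\lambda_j$. In $L^2(\omega)$, the function $U_x^{\mathsf T}\bar\lambda$ is the orthogonal projection of $U_{x'}^{\mathsf T}\lambda_j$ onto the functions $U_x^{\mathsf T}\lambda$ with $\lambda\in\mathbb R^Q$. With $M'_j$ denoting the exit matrices, it follows that
$$\sum_j\lambda_j^{\mathsf T}M'_j\lambda_j=\bar\lambda^{\mathsf T}\bar M\bar\lambda+\Gamma,\qquad \Gamma=\int\|U_{x'}^{\mathsf T}\lambda_j-U_x^{\mathsf T}\bar\lambda\|^2d\omega.\tag{10}$$
Moreover,
$$\lambda_j-G_j^{\mathsf T}\bar\lambda=\int_jU_{-x'}^{\mathsf T}\big(U_{x'}^{\mathsf T}\lambda_j-U_x^{\mathsf T}\bar\lambda\big)\,d\omega.$$
Jensen's inequality and (7) give $\sum_j\|\lambda_j-G_j^{\mathsf T}\bar\lambda\|^2\le4\Gamma$. By (8),
$$\sum_j\langle\lambda_j,z'_j\rangle=\langle\bar\lambda,Z\rangle+\sum_j\langle\lambda_j-G_j^{\mathsf T}\bar\lambda,\eta_j\rangle.$$
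The batches are conditionally independent, and in each of them $\sum_j\|\eta_j\|^2\le\ell^2$. By Hoeffding's bound, the exponential of the last sum has conditional expectation at most $e^{2\ell^2\Gamma}$. Now apply the inductive hypothesis with $\bar\lambda$ on every entry track and the given vectors on the other wires. Together with (10), this proves (9).

Use (9) with a common multiple of a coordinate vector on the entry tracks of a block, and zero elsewhere. Markov's inequality gives
$$\Pr[\mathcal G,\ |Z_q|>u]\le2\exp\big(-u^2/(32\ell^2d)\big).$$
Taking $u=\ell^{12}/\sqrt Q$, an abort at this block has probability at most $2Qe^{-\ell^2/(32Q)}$. This is smaller than any inverse polynomial in $n$, and there are $O(n^2)$ blocks.

It remains to construct $b'$. By (8),
$$\sum_j\phi(b_j)-\sum_i\phi(a_i)=\int(g_{x'}-g_x)\,d\omega+\int(U_{x'}-U_x)U_x^{\mathsf T}\bar M^{-1}Z\,d\omega+\sum_j(I-G_j)\eta_j.$$
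The first entry of each term on the right is zero, by (4) and the form of the first row of $U_x$. So $\sum_j b_j=\sum_i a_i$. By (6) and (7), the three terms have norms at most $8Q^2h/L$, $16Q^2h/L$ and $8Q^{5/2}h/L$. Their sum has norm at most $\ell^3h/L\le4\ell^{-6}$.

Apply Lemma 6 to one batch, with identity matrices, to cancel this difference. We obtain $b'$ with $\sum_j\phi(b'_j)=\sum_i\phi(a_i)$, which is (a). By Lemma 5,
$$\|b-b'\|\le2\ell^3h\le12\ell^{84}\|v\|_\infty\le L\|v\|_\infty.$$
This proves (b). Finally, $|b_j|,|b'_j|\le L$. Every target is thus within $L+D$ of the mean of its wire, so $|a_i|\le L+2D$. ∎

## 4 An approximation algorithm

Fix targets for which the construction did not abort. Put $B=L^3$ and $\beta=L^7$. Let $f_u$ be the Gaussian density with mean $u$ and covariance $\beta^2I$.

### 4.1 Steering the clocks through one block

A block is traversed once, so only one of the maps in Lemma 5 can be applied. By letting the choice depend on the noise, we can nevertheless imitate a long sequence of these maps on the mean.

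**Lemma 9.** *For each closed block there is a polynomial time randomized rule that, given the entry offsets $y$, chooses one of the maps in Lemma 5. If $y$ has density $f_a$, then the law of the exit offsets is within total variation distance $n^{-4}$ of $f_b$.*

*Proof.* Call the $N-1$ tree transpositions and $\tau_*$ the *options*. A *move* is a triple $(c,u,\tau)$ consisting of a real coefficient, a point and an option. Its *effect* is the signed measure $c(\delta_{\tau u}-\delta_u)$. We first build a list of moves, independently of $y$, and then turn it into a rule.

*Permutations and translations.* Every permutation $\rho$ is a product of at most $N^2$ tree transpositions: move the correct entry to a leaf, delete the leaf, and repeat. So $\delta_{\rho u}-\delta_u$ is the total effect of at most $N^2$ moves with coefficient $1$. Let $v'$ be any rearrangement of $v$. By permuting, applying $\tau_*$ and permuting again, we obtain $\delta_{u+v'}-\delta_u$ from at most $2N^2+1$ moves, exactly one of which uses $\tau_*$. Chaining and negating give $\delta_{u+iv'}-\delta_u$ for every integer $i$.

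*Fractional translations.* For real $t$, choose an integer $t_0$ with $|t-t_0|\le\frac23$. Let $c_{-Q},\dots,c_Q$ be the Lagrange coefficients for interpolation at $t$ from the points $t_0-Q,\dots,t_0+Q$. Then
$$\sum_ic_i\big(\delta_{u+(t_0+i)v'}-\delta_u\big)$$
agrees with $\delta_{u+tv'}-\delta_u$ on all polynomials of degree at most $Q$. Also $|c_i|\le2$. Indeed, the denominator of $c_i$ has absolute value $(Q+i)!(Q-i)!\ge Q!^2$, and pairing opposite factors bounds the numerator by $2Q!^2$.

*The list.* If $v=0$, then $b=b'$. Otherwise, exchanging the largest and smallest entries in a suitable rearrangement of $v$ changes it by $(v_{\max}-v_{\min})(e_i-e_1)$, for any desired $i\geq2$. Here $e_i$ is the $i$th unit vector, and $v_{\max}-v_{\min}\ge\|v\|_\infty$. By Lemma 8(b), $b-b'$ is therefore a sum of at most $2N$ terms $tv'$ with $|t|\le L$.

In either case, chaining fractional translations gives moves whose effect $\Lambda$ agrees with $\delta_b-\delta_{b'}$ on polynomials of degree at most $Q$. Choose a uniform permutation $\rho$, and add moves to obtain the total effect
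$$\delta_{\rho a}-\delta_a+\delta_{b'}-\delta_{\rho b'}+\Lambda.\tag{11}$$
So far there are $O(d^3QL)=o(L^2)$ moves, with coefficients at most $2$ in absolute value.

Next we make the coefficients of each option sum to $1/(2N)$, without changing (11). The $N$ cyclic shifts of $v$ sum to zero. Translating by them in turn, starting at the origin, has effect zero and uses $\tau_*$ exactly $N$ times. A multiple of this cycle corrects the sum for $\tau_*$. For each transposition $\tau$, a move $(c,0,\tau)$ then corrects its sum and has no effect.

In the final list, $\sum|c|=O(d^2L^2)\le B$. Since $\|v\|\le L$, all points involved have norm $O(dL^2)\le B$.

*The rule.* Define
$$q_\tau(y)=\sum_{\text{moves }(c,u,\tau)}c\,\frac{f_u(y)}{f_a(y)}.$$
Call $y$ *regular* if $q_\tau(y)\in[0,1/N]$ for all $N$ options. For regular $y$, apply $\tau$ with probability $q_\tau(y)$, and the identity with the remaining probability. For other $y$, apply the identity.

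We have
$$\ln\frac{f_u(y)}{f_a(y)}=\frac{\langle u-a,y-a\rangle}{\beta^2}-\frac{\|u-a\|^2}{2\beta^2}.$$
The first term is a centered normal variable with standard deviation at most $2B/\beta$. So, except with probability $e^{-\Omega(\ell^2)}$, every ratio in the list is within $5B\ell/\beta$ of $1$. In that case
$$|q_\tau(y)-1/(2N)|\le5B^2\ell/\beta=5\ell/L\le1/(4N),$$
and $y$ is regular.

*The resulting law.* Each option is an isometry, so it carries $f_u$ to $f_{\tau u}$. If the possibly signed probabilities $q_\tau$ were used for every $y$, the exit density would be
$$f_a+\sum_{\text{moves}}c\,(f_{\tau u}-f_u).\tag{12}$$
The actual density differs from this in $L^1$ by at most $2\sum|c|\int_{\text{irregular}}f_u$. Since $\int f_u^2/f_a=e^{\|u-a\|^2/\beta^2}\le2$, the Cauchy–Schwarz inequality bounds this difference by $e^{-\Omega(\ell^2)}$.

By (11), the average of (12) over $\rho$ is $f_b+\int f_u\,d\Xi(u)$, where
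$$\Xi=\mathbb E_\rho(\delta_{\rho a}-\delta_{\rho b'})+(\Lambda-\delta_b+\delta_{b'}).$$
A symmetric polynomial of degree at most $Q$ is a polynomial in the first $Q$ power sums. By Lemma 8(a), $\Xi$ therefore annihilates every polynomial of degree at most $Q$. It has total absolute mass at most $2B+2$ and is supported in the ball of radius $B$. Hence
$$\Big\|\int f_u\,d\Xi\Big\|_1^2\le\int\frac{(\int f_u\,d\Xi)^2}{f_0}=\iint e^{\langle u,u'\rangle/\beta^2}d\Xi(u)\,d\Xi(u')\le2(2B+2)^2(B/\beta)^{2Q+2}.$$
The last step holds because the Taylor terms of degree at most $Q$ integrate to zero. The final expression is at most $L^{-8Q}\le n^{-720}$, which proves the lemma. ∎

### 4.2 An algorithm for the maximum time deviation

Put $\Phi=21\ell^{631}$. The algorithm Round$(k)$ is as follows.

**Step 1.** Normalize the instance and solve (3). Reject $k$ if the program is infeasible.

**Step 2.** Build the network and its blocks, and construct the targets.

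**Step 3.** Set each initial clock to its target plus an independent centered normal variable of variance $\beta^2$. Traverse each closed block by the rule of Lemma 9. In each leftover block, copy the decisions of the reference run.

**Step 4.** Convert the resulting assignment into a schedule of the given instance. Return it if all waiting times are at most $\Phi k$. Otherwise, or after an abort, repeat from Step 2.

**Theorem 10.** *Consider the waiting time problem on $m$ identical machines with ready times, and an integer $k\ge1$. In expected polynomial time, Round$(k)$ either correctly reports that no schedule has waiting times at most $k$, or returns a schedule on the same machines with waiting times at most $\Phi k$.*

*Proof.* Rejection is correct by Lemma 1(a). Suppose that (3) is feasible. By Lemma 8, the targets are constructed with probability $1-o(1)$. Condition on them.

Initially the clocks are independent Gaussians centered at the targets. The rule for a block reads and changes only the clocks in that block. By Lemma 9 and induction, after $i$ closed blocks the joint law is within total variation distance $in^{-4}$ of independent Gaussians centered at the current targets. More precisely, we may couple each block in turn with an exactly Gaussian output, and all $O(n^2)$ couplings succeed with probability $1-O(n^{-2})$.

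It follows that, with probability $1-o(1)$, every clock is within $\beta\ell$ of its target at the entry of every block. By Lemmas 4 and 5, the run then has error at most $\beta\ell+2L+3D\le2\ell^{631}$. Lemmas 2 and 1(b) bound the waiting times by $(20\ell^{631}+7)k\le\Phi k$. The expected number of repetitions is thus bounded.

It remains to discuss precision. Section 2 uses rational numbers of polynomial length. Between discrete choices, the later computations evaluate elementary functions, solve well-conditioned linear systems, divide by rational numbers of polynomial length, and iterate $\frac12$-contractions. There are polynomially many such computations, and on the bounded ranges above they amplify errors by at most $2^{\operatorname{poly}}$ in total. With probability $1-o(1)$, the abort tests and regularity tests all pass with a constant relative margin. The choice of $t_0$ also has a margin. Polynomially many bits therefore suffice to retain success probability $1-o(1)$. Step 4 is computed exactly, so the output is always correct. ∎

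**Corollary 11.** *On $m$ identical machines with ready times, the following can be achieved in expected polynomial time:*

*(a) a $4\Phi$-approximation for minimizing $\Delta_{\max}$;*

*(b) a $2\Phi$-approximation for minimizing the maximum waiting time;*

*(c) for a feasible instance with release dates, deadlines and slack at most $k$, a schedule that respects all release dates and misses no deadline by more than $\Phi k$.*

*Proof.* When $k=0$ all starting times are prescribed. Feasibility is then decided by taking the jobs in order of starting time and using any free machine.

Otherwise, for (a), try $k=1,2,4,\dots$, calling Round$(2k)$ with the release dates (1). The first $k$ that is not rejected is at most twice the optimum, and its schedule has $\Delta_{\max}\le2\Phi k$. Part (b) is the same with Round$(k)$. In (c), a feasible schedule has waiting times at most $k$, so Theorem 10 applies directly. ∎

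### 4.3 An algorithm for the total weighted completion time

A *list schedule* takes the jobs in some order and starts each one as early as possible on the machine that becomes free first. We use two standard facts, which hold with ready times when there are no release dates.

- **(L1)** Listing the jobs of any schedule by starting time delays no job. By induction, some machine is free at each original starting time.
- **(L2)** If $\sum_i\max\{T-R_i,0\}\ge\sum_jp_j$, then a list schedule starts every job by time $T$. Otherwise the earlier jobs alone would fill all the capacity before $T$.

**Lemma 12.** *Minimizing $\sum_jw_jC_j$ on identical machines with ready times, without a deviation constraint, admits a PTAS.*

The proof is in Appendix A.

**Theorem 13.** *For every fixed $\epsilon>0$ there are a constant $c_\epsilon$ and an expected polynomial time algorithm with the following property. Given a rescheduling instance as in Section 1.1 and an integer $k\ge0$, it either correctly reports that no schedule has $\Delta_{\max}\le k$, or returns a schedule $\sigma$ with*
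$$\Delta_{\max}(\sigma)\le c_\epsilon\Phi k\qquad\text{and}\qquad\sum_jw_jC_j(\sigma)\le(1+\epsilon)\sum_jw_jC_j(\sigma^*)$$
*for every schedule $\sigma^*$ with $\Delta_{\max}(\sigma^*)\le k$.*

*Proof.* The case $k=0$ is solved exactly as above. Let $k\ge1$, assume that $1/\epsilon\ge2$ is an integer, and put $K=2\Phi k$. Unless Round$(2k)$ rejects, it gives a schedule $\sigma_1$ with $\Delta_{\max}\le K$. Put $t_i=2K\epsilon^{-i}$.

For each $i=1,\dots,1/\epsilon$ we form one candidate. Call $J_j$ *early* if $C_j(\sigma_1)\le t_i$. Schedule the early jobs by Lemma 12, and convert the result into a list schedule. They all fit before $t_i$ in $\sigma_1$, so by (L2) they now finish by $2t_i$. Process the other jobs as in $\sigma_1$, delayed by $2t_i$. This schedule is feasible and has $\Delta_{\max}\le K+2t_i$. Return the cheapest candidate.

Let $\sigma^*$ have cost $Z^*$. For some $i$, the jobs with $t_i<C_j(\sigma_1)\le t_{i+1}$ contribute at most $\epsilon Z^*$ to that cost. Consider this candidate. The early jobs cost at most $1+\epsilon$ times their cost in $\sigma^*$. Every other job satisfies
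$$C_j(\sigma^*)\ge C_j(\sigma_1)-2K\ge(1-\epsilon)C_j(\sigma_1).$$
The delay multiplies $C_j(\sigma_1)$ by at most $3$ if $C_j(\sigma_1)\le t_{i+1}$, and by at most $1+2\epsilon$ otherwise. The total cost is therefore at most $(1+O(\epsilon))Z^*$. Rescale $\epsilon$. ∎

The combined objective $\mu\Delta_{\max}+\sum_jw_jC_j$ of [14], with $\mu\ge0$, is handled by trying the bounds $0$, $k$, and all powers of two below $k$. The best result has objective value within a factor $O(\Phi)$ of the optimum under the bound $k$, and deviation $O(\Phi)k$.

## 5 Concluding remarks

We have shown that after any number of simultaneous breakdowns, the maximum time deviation can be approximated within a polylogarithmic factor without additional resources. Nearly optimal total weighted completion time costs only a further constant factor in the deviation. The large exponent makes this a result about approximability rather than a practical algorithm. It would be interesting to reduce the exponent, or to obtain a ratio polylogarithmic in $m$ alone.

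Our outages begin at time zero. One outage $[T_1,T_2]$ announced in advance, as in [14], can be treated as an additional job when all $R_i=0$. Translating the output and renaming the machines then puts this job exactly in place. The deviation is at most $4\Phi k$, but processing may begin up to $2\Phi k$ before time zero. We do not know how to avoid this lead time.

With two announced outages, no polynomial ratio is possible even on one machine, unless P = NP. Plan jobs of total length $2P$ back to back, and take the outages $[P,P+1]$ and $[2P+1,2P+1+T]$ with $T$ large. The optimum is at most $2P+1$ if the jobs can be split evenly, and at least $T$ otherwise.

## References

1. M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L. J. Schulman and O. Waarts. Fairness in scheduling. *Journal of Algorithms* 29, 1998.
2. R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.
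3. N. Bansal, L. Rohwedder and O. Svensson. Flow time scheduling and prefix Beck–Fiala. *STOC*, 2022. arXiv:2202.02217.
4. M. A. Bender, S. Chakrabarti and S. Muthukrishnan. Flow and stretch metrics for scheduling continuous job streams. *SODA*, 1998.
5. R. van Bevern, R. Niedermeier and O. Suchý. A parameterized complexity view on non-preemptively scheduling interval-constrained jobs: few machines, small looseness, and small slack. *Journal of Scheduling* 20, 2017. arXiv:1508.01657.
6. J. Chuzhoy, S. Guha, S. Khanna and J. Naor. Machine minimization for scheduling jobs with interval constraints. *FOCS*, 2004.
7. M. Cieliebak, T. Erlebach, F. Hennecke, B. Weber and P. Widmayer. Scheduling with release times and deadlines on a minimum number of machines. *IFIP TCS*, 2004.
8. R. Fagin and J. H. Williams. A fair carpool scheduling algorithm. *IBM Journal of Research and Development* 27, 1983.
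9. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.
10. N. G. Hall and C. N. Potts. Rescheduling for new orders. *Operations Research* 52, 2004.
11. S. Im, S. Li, B. Moseley and E. Torng. A dynamic programming framework for non-preemptive scheduling problems on multiple machines. *SODA*, 2015.
12. Y. P. Liu, A. Sah and M. Sawhney. A Gaussian fixed point random walk. *ITCS*, 2022.
13. Z. Liu and Y. K. Ro. Rescheduling for machine disruption to minimize makespan and maximum lateness. *Journal of Scheduling* 17, 2014.
14. W. Luo, T. Luo, R. Goebel and G. Lin. On rescheduling due to machine disruption while to minimize the total weighted completion time. arXiv:1701.07498, 2017. Journal version in *Journal of Scheduling* 21, 2018.
15. M. Skutella and G. J. Woeginger. A PTAS for minimizing the total weighted completion time on identical parallel machines. *Mathematics of Operations Research* 25, 2000.
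16. Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48, 2020.
17. Y. Yin, T. C. E. Cheng and D.-J. Wang. Rescheduling on identical parallel machines with machine disruptions to minimize total completion time. *European Journal of Operational Research* 252, 2016.

## A Proof of Lemma 12

Let $1/\epsilon\ge2$ be an integer. It suffices to obtain the ratio $1+O(\epsilon)$. Call $w_j/p_j$ the *density* of $J_j$.

**Separating the densities.** Divide the densities into bands $[\epsilon^{-2t},\epsilon^{-2t-2})$, for $t\in\mathbb Z$. For some residue of $t$ modulo $\epsilon^{-3}$, the corresponding jobs contribute at most an $\epsilon^3$ fraction of the optimal cost. Try every residue, multiplying the weights of its jobs by $\epsilon^{-2}$. For the right choice, the optimum grows by a factor of at most $1+\epsilon$.

The emptied bands separate the jobs into classes. Densities within a class differ by a bounded factor, while densities $g$ classes apart differ by a factor of at least $\epsilon^{-2g}$. Schedule each class alone, and concatenate the classes on each machine in order of decreasing density. The sum of the optima of the classes is at most the overall optimum.

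To bound the cost of concatenation, consider two classes $g$ apart on one machine, with separate costs $Z_1$ and $Z_2$. Let the denser class have load $P$ and smallest density $u_1$. Let the other have weight $W$ and largest density $u_2$. Then $Z_1\ge u_1P^2/2$ and $Z_2\ge W^2/(2u_2)$. The added cost is
$$PW\le2\sqrt{Z_1Z_2u_2/u_1}\le\epsilon^g(Z_1+Z_2).$$
Summing over pairs and machines gives a factor $1+O(\epsilon)$.

**Scheduling one class.** Round all $p_j$ and $w_j$ up to powers of $1+\epsilon$. A constant $c$ now bounds both the number of densities and the ratio between any two. Define $T$ by $\sum_i\max\{T-R_i,0\}=\sum_jp_j$. At most half of the processing can be done by time $T/2$, so the optimum is at least $T\sum_jw_j/(4c)$. We can thus afford to delay every job by $O(\epsilon T/c)$.

Set aside the jobs with $p_j>T/\epsilon$. At the end we convert the schedule of the others into a list schedule and append these jobs. By (L2), each finishes by $(1+\epsilon)p_j$.

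Call a remaining job *tiny* if $p_j<\epsilon T/c^2$, and *medium* otherwise. The medium jobs form a constant number of types of identical jobs. Let the tiny jobs of each density form one further type. Fix an order within every type. Consider the assignments in which machines $1,\dots,m$ receive consecutive segments of every type. The best one is found in polynomial time by dynamic programming, with one pointer per type and each machine sequenced by decreasing density.

It remains to show that some such assignment is nearly optimal. Take an optimal schedule of the remaining jobs. The medium jobs can simply be relabelled. The tiny jobs of one density may be assumed to occupy one time interval on each machine. Lay these intervals end to end in machine order, and lay the jobs along them in their fixed order. Each job then covers pieces of one or more intervals. Assign it to the piece that begins earliest in time, and call that beginning its *chosen time*.

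This gives consecutive segments. The weighted sum of the chosen times is at most the density times the integral of $t$ over the intervals, which is at most the original cost of these jobs. Each interval receives at most two jobs that extend beyond it. Hence every tiny job finishes within $2\epsilon T/c$ after its chosen time, and every medium job is delayed by at most $2\epsilon T/c$. ∎
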